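\documentclass[journal,draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Counterexample and a Corrected Inner Bound for the Broadcast Channel with Feedback and Mutual Secrecy Requirement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the broadcast channel with mutual secrecy requirement (BC-MSR), each of two receivers must decode its own message and remain ignorant of the other's. For the finite-alphabet memoryless BC-MSR with noiseless feedback, Dai, Yu and Ma stated a hybrid inner bound and a secret key based inner bound on the secrecy capacity region. We show that the hybrid bound, which is their main theorem, is false as stated: it gives positive secrecy rates on a channel with identical outputs. We then prove a corrected hybrid bound, with the same auxiliary variables and different rate constraints. The proof is short and rests on one elementary binning lemma. The corrected bound contains their secret key based bound in full. It also gives the secrecy capacity region of their Dueck-type example when the noise at each receiver has entropy at most one bit.
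\end{abstract}

\begin{IEEEkeywords}
Broadcast channel, feedback, random binning, secrecy capacity region.
\end{IEEEkeywords}

\section{Introduction}\label{secI}

Secure transmission over a noisy channel goes back to Wyner \cite{Wy} and to Csisz\'ar and K\"orner \cite{CK}. Liu et al.\ \cite{LMSY} studied the broadcast channel with mutual secrecy requirement (BC-MSR), where each receiver is the wiretapper of the other.

For the wiretap channel with noiseless feedback, Ahlswede and Cai \cite{AC} extracted a key from the output of one block and used it to encrypt in the next. Bassi, Piantanida and Shamai \cite{BPS} extended this method to generalized feedback, where agreeing on the key requires sending a description of the feedback. Czap et al.\ \cite{CPFD} treated mutually secret messages on erasure channels with state feedback. Without secrecy, Shayevitz and Wigger \cite{SW} and Venkataramanan and Pradhan \cite{VP} obtained inner bounds for the broadcast channel by letting each block carry information that helps to decode the previous one.

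Dai, Yu and Ma \cite{DYM} combined the two uses of feedback for the BC-MSR. Their main theorem \cite[Theorem 2]{DYM} is a hybrid inner bound, from which they derive a secret key based bound \cite[Theorem 3]{DYM}. \emph{The main theorem is false, so it has no proof at its stated strength.} Theorem \ref{T1} below gives a counterexample. We are not aware of an earlier report of the error. In its place we prove Theorem \ref{T2}, a corrected hybrid bound. It implies the secret key based bound without any further assumption. We do not claim that it is the largest possible correction.

The argument in \cite{DYM} uses Marton, Wyner--Ziv and wiretap code-books, a coloring lemma, and two Fourier--Motzkin eliminations. Ours works with bin indices of a single i.i.d.\ source and encrypts each message entirely by a one-time pad. One parameter allocates all the rates, and one estimate of an information density gives the whole secrecy rate.

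The ingredients are known. Building a channel code from Slepian--Wolf coding and privacy amplification follows Renes and Renner \cite{RR}. We use the form due to Yassaee, Aref and Gohari \cite{YAG}, in which the encoder samples a source given its bin indices and shared randomness is removed at the end. The help messages and backward decoding follow \cite{SW}, and the linking of blocks resembles the chaining of polar codes \cite{MHSU}. Encrypting with the previous key is from \cite{AC}. Our contribution is the counterexample, the corrected region, and the way these tools are combined.

Section \ref{secII} proves the binning lemma. Section \ref{secIII} gives the model and the results, and Section \ref{secIV} proves the corrected bound. Section \ref{secV} treats the Dueck-type example, and Section \ref{secVI} concludes.

\section{Preliminaries}\label{secII}

\subsection{Notations}

All alphabets are finite, logarithms have base $2$, $h$ is the binary entropy function, and $[x]^+=\max\{x,0\}$. For $j\in\{1,2\}$ we always write $k=3-j$. Put $\imath(A|E)=-\log P(A|E)$.

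The length of a binary string $F$ is $|F|$. The string has \emph{rate} $r$ if $|F|=Nr+o(N)$ as $N\to\infty$. Distance between laws means total variation distance. We call $F$ \emph{nearly uniform given $E$} if the law of $(F,E)$ is within distance $o(1)$ of the law in which $F$ is uniform and independent of $E$.

Two laws at distance $o(1)$ on a set of size $2^{O(N)}$ have entropies that differ by $o(N)$. To see this, couple them and apply Fano's inequality. We call this fact \emph{continuity of entropy}.

\subsection{Basic Lemmas}

The following lemma is standard. Part (a) is Slepian--Wolf coding by random binning \cite{SlW,Co}, and part (b) is privacy amplification \cite{BBCM}.

\begin{lemma}\label{L1}
Let $A,E$ be random variables, $\ell\ge0$ an integer and $\tau>0$. Assign independent uniform $\ell$-bit labels $\phi(a)$ to the values $a$ of $A$. On average over the labels:
\begin{itemize}
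\item[(a)] $A$ can be recovered from $(\phi(A),E)$ with error probability at most $\Pr\{\imath(A|E)>\ell-\tau\}+2^{-\tau}$;
\item[(b)] the law of $(\phi(A),E)$ is within distance $\Pr\{\imath(A|E)<\ell+\tau\}+2^{-\tau/2}$ of the law in which $\phi(A)$ is uniform and independent of $E$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Fix $E=e$. For (a), search among the at most $2^{\ell-\tau}$ values with $\imath(a|e)\le\ell-\tau$. Each wrong value has the observed label with probability $2^{-\ell}$.

For (b), discard the values with $P(a|e)>2^{-\ell-\tau}$, and let $\eta_e$ be their total mass. The remaining mass with a given label has mean $(1-\eta_e)2^{-\ell}$ and variance at most $2^{-2\ell-\tau}$. Summing standard deviations over the $2^\ell$ labels bounds the mean $L^1$ distance from the uniform law by $2\eta_e+2^{-\tau/2}$. Now average over $e$.
\end{IEEEproof}

For i.i.d.\ pairs, Chebyshev's inequality shows that $\imath(A^N|E^N)$ is within $N^{2/3}$ of $NH(A|E)$ with probability tending to one. Taking $\tau=N^{2/3}$ gives the next lemma.

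\begin{lemma}\label{L2}
Let $(A^N,E^N)$ be i.i.d.
\begin{itemize}
\item[(a)] Give the values of $A^N$ long independent uniform labels. Then $E^N$ and a prefix of the label of rate $H(A|E)$ determine $A^N$ with average error probability $o(1)$. In particular, one fixed labeling serves two choices of $E$, each with its own prefix.
\item[(b)] Some function of $A^N$ has rate $H(A|E)$ and is nearly uniform given $E^N$.
\end{itemize}
\end{lemma}

\section{Problem Formulation and Main Results}\label{secIII}

The model is that of \cite{DYM}. The channel $P(y_1,y_2|x)$ is memoryless, and the messages $W_j\in\mathcal W_j$ are independent and uniform. The input at time $t$ is a function of $(W_1,W_2,Y_1^{t-1},Y_2^{t-1})$ and the transmitter's private randomness. After $L$ channel uses, Receiver $j$ estimates $W_j$ from $Y_j^L$, with error probability $P_{e,j}$. A nonnegative pair $(R_1,R_2)$ belongs to the secrecy capacity region $\mathcal C_s^f$ if, for every $\epsilon>0$, some code satisfies
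\begin{equation}\label{def}
\frac{\log|\mathcal W_j|}{L}\ge R_j-\epsilon,\qquad
\frac{H(W_j|Y_k^L)}{L}\ge R_j-\epsilon,\qquad
P_{e,j}\le\epsilon\qquad(j=1,2).
\end{equation}

Write $S=(Q,U_1,U_2,Y_1,Y_2)$, and consider joint distributions of the form
\begin{equation}\label{law}
P(q,u_1,u_2,x)\,P(y_1,y_2|x)\,P(v_0,v_1,v_2|s).
\end{equation}
Put
\begin{align*}
a_j&=I(U_j;Y_j,V_j|Q), & m&=\min_jI(Q;Y_j,V_j),\\
d_j&=I(V_0;S|Y_j), & e_j&=I(V_j;S|Y_j,V_0).
\end{align*}
The assertion of \cite[Theorem 2]{DYM} is that, for any distribution \eqref{law} with $Q\to(U_1,U_2)\to X$, the region $\mathcal C_s^f$ contains all nonnegative pairs such that, for $j=1,2$,
\begin{align}
R_j&\le\min\big\{a_j,\ [a_j-I(U_j;U_k,Y_k,V_k|Q)]^++H(Y_j|Q,U_1,U_2,Y_k,V_k)\big\},\label{o1}\\
R_j&\le m+a_j-d_j-e_j,\label{o2}\\
R_1+R_2&\le m+a_1+a_2-I(U_1;U_2|Q)-e_1-e_2-\max\{d_1,d_2\}.\label{o3}
\end{align}

\begin{theorem}\label{T1}
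This assertion is false. There is a channel with $\mathcal C_s^f=\{(0,0)\}$ for which it declares $(\frac12,\frac12)$ achievable.
\end{theorem}

\begin{IEEEproof}
Let $X\in\{0,1\}^2$ and $Y_1=Y_2=Y$, where $Y$ equals $X$ or an erasure symbol, each with probability $\frac12$. Let $X=(U_1,U_2)$ be uniform, let $V_j=U_j$, and let $Q$ and $V_0$ be constant. Then
\[
a_j=1,\qquad m=d_j=I(U_1;U_2|Q)=0,\qquad e_j=I(U_j;U_k,Y_k,V_k|Q)=\tfrac12,
\]
and the entropy in \eqref{o1} is zero. So $(\frac12,\frac12)$ satisfies \eqref{o1}--\eqref{o3}.

On any channel, a code satisfying \eqref{def} with $\epsilon\le\frac12$ has $H(W_j|Y_j^L)\le h(\epsilon)+\epsilon\log|\mathcal W_j|$ by Fano's inequality. Also $\log|\mathcal W_j|\le H(W_j|Y_j^L)+L\log|\mathcal Y_j|$. Hence $H(W_j|Y_j^L)\le L\epsilon'$, where $\epsilon'\to0$ as $\epsilon\to0$, and
\begin{equation}\label{conv}
R_j-\epsilon\le\frac1LH(W_j|Y_k^L)\le\frac1LH(Y_j^L|Y_k^L)+\epsilon'.
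\end{equation}
When $Y_1=Y_2$, this forces $R_1=R_2=0$.
\end{IEEEproof}

\begin{remark}
Step (d) of the equivocation analysis in \cite[Section IV]{DYM} equates the entropy of Receiver 1's codewords, over all blocks, with the total length of their indices. Some of these indices describe the previous block and need not be fresh randomness. In the example they are bin indices of the previous codeword. The single-message bound in \cite[Theorem 2]{DL} fails in the same way: with a common binary erasure output of erasure probability $\frac12$ and uniform $U=V=X$, it gives rate $\frac12$.
\end{remark}

The correction treats each description $V_i$ as part of what is transmitted. Define
\[
A_0=(Q,V_0),\qquad A_1=(U_1,V_1),\qquad A_2=(U_2,V_2),
\]
and
\begin{align*}
\alpha_j&=I(Q;Y_j)-I(V_0;S|Q,Y_j),\\
\beta_j&=I(U_j;Y_j,V_0|Q)-I(V_j;S|Q,U_j,V_0,Y_j),\\
c&=I(U_1;U_2|Q)+I(V_1;V_2|S,V_0).
\end{align*}
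Thus $\alpha_j$ and $\beta_j$ are the net rates of the common and private layers at Receiver $j$, after paying for the descriptions. Either may be negative.

\begin{theorem}[Corrected hybrid bound]\label{T2}
Fix a distribution \eqref{law} and a number $R_0$ with $0\le R_0\le\max\{0,\alpha_1,\alpha_2\}$. Put $\delta_j=[R_0-\alpha_j]^+$. Then $\mathcal C_s^f$ contains all nonnegative pairs such that, for $j=1,2$,
\begin{align}
R_j&\le[I(A_j;Y_j|A_0)-I(A_j;A_k,Y_k|A_0)-\delta_j]^++H(Y_j|A_0,A_1,A_2,Y_k),\label{n1}\\
R_j&\le R_0+\beta_j-\delta_j,\label{n2}\\
R_1+R_2&\le R_0+\beta_1+\beta_2-\delta_1-\delta_2-c.\label{n3}
\end{align}
\end{theorem}

\begin{IEEEproof}
See Section \ref{secIV}. There $R_0$ is the rate of the common layer that is handed over to the individual receivers, and $\delta_j$ is the extra help that Receiver $j$ then needs to decode that layer.
\end{IEEEproof}

Taking $V_0,V_1,V_2$ constant and $R_0=\min_jI(Q;Y_j)$ gives $\delta_1=\delta_2=0$, and hence the following.

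\begin{corollary}[Secret key based bound]\label{C1}
For every $P(q,u_1,u_2,x)$, the region $\mathcal C_s^f$ contains all nonnegative pairs such that, for $j=1,2$,
\begin{align*}
R_j&\le[I(U_j;Y_j|Q)-I(U_j;U_k,Y_k|Q)]^++H(Y_j|Q,U_1,U_2,Y_k),\\
R_j&\le\min_iI(Q;Y_i)+I(U_j;Y_j|Q),\\
R_1+R_2&\le\min_iI(Q;Y_i)+I(U_1;Y_1|Q)+I(U_2;Y_2|Q)-I(U_1;U_2|Q).
\end{align*}
\end{corollary}

This proves \cite[Theorem 3]{DYM} in full, since that theorem has the same first and third constraints and the stricter second constraint $R_j\le I(U_j;Y_j|Q)$.

The next corollary gives conditions under which only \eqref{o1} has to be replaced. Its conditional independence assumption can always be arranged without changing \eqref{o1}--\eqref{o3}, because no term there involves both $V_1$ and $V_2$.

\begin{corollary}\label{C2}
Suppose that $V_1,V_2$ are independent given $(S,V_0)$ and that $\max_j\alpha_j\ge0$; the latter holds, for instance, if $V_0$ is constant. Put $R_0=\max_j\alpha_j$. Then every nonnegative pair satisfying \eqref{n1}, \eqref{o2} and \eqref{o3} is achievable.
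\end{corollary}

\begin{IEEEproof}
Here $c=I(U_1;U_2|Q)$, and the right sides of \eqref{n2} and \eqref{n3} are $\alpha_j+\beta_j$ and $\min_j(\alpha_j+\beta_j+\beta_k)-c$. By the chain rule,
\begin{align*}
\alpha_j+\beta_j&=I(Q,U_j;Y_j,V_0,V_j)-d_j-e_j\ge m+a_j-d_j-e_j,\\
\beta_k&=I(U_k;Y_k,V_0,V_k|Q)-I(V_k;S|Q,V_0,Y_k)\ge a_k-e_k.
\end{align*}
So \eqref{o2} implies \eqref{n2}, and \eqref{o3} implies \eqref{n3}.
\end{IEEEproof}

\section{Proof of Theorem \ref{T2}}\label{secIV}

We link $n$ blocks of length $N$ into a \emph{round}, which delivers a uniform string and a key to each receiver. The keys of one round encrypt the messages of the next. Until the last step, $n$ is fixed and $N\to\infty$.

Call Receiver $j$ \emph{active} if $R_j>0$. An inactive receiver decodes nothing, and its strings $M_j,D_j,J_j,K_j$ below are empty.

\subsection{Rate Allocation}

Put $g_0=H(Q)+H(V_0|S)$ and $g_j=H(U_j|Q)+H(V_j|S,V_0)$. The chain rule gives
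\begin{equation}\label{ab}
\alpha_j=g_0-H(A_0|Y_j),\qquad\beta_j=g_j-H(A_j|A_0,Y_j).
\end{equation}
In particular $R_0\le g_0$. Moreover, by \eqref{n2},
\[
R_j\le\alpha_j+\beta_j=I(Q,U_j;Y_j)-I(V_0,V_j;S|Q,U_j,Y_j)\le I(X;Y_j),
\]
so the channel to an active receiver has positive capacity.

Let $\rho_j=H(A_j|A_0,Y_j)+\delta_j$ and $x_j=R_j+\rho_j-g_j$. Constraints \eqref{n2} and \eqref{n3} say that $x_j\le R_0$ and $x_1+x_2\le R_0-c$. Choose $\theta\in[0,1]$ with $\theta R_0-(1-\theta)c=\max\{x_1,-c\}$. Then $(1-\theta)R_0-\theta c=\min\{R_0-c-x_1,R_0\}\ge x_2$. Therefore
\begin{equation}\label{budget}
R_1+\rho_1\le\theta R_0+g_1-(1-\theta)c,\qquad
R_2+\rho_2\le(1-\theta)R_0+g_2-\theta c.
\end{equation}

\subsection{Construction of One Block}

An \emph{ideal block} consists of $N$ i.i.d.\ copies of $(S,V_0,V_1,V_2)$. On its first $\lfloor\theta N\rfloor$ positions, list the sequences in the order
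\[
Q,\quad U_1,\quad U_2,\quad (Y_1,Y_2),\quad V_0,\quad V_1,\quad V_2.
\]
Apply Lemma \ref{L2}(b) to each of the six auxiliary sequences, taking for $E$ everything that precedes it in the list. Do the same on the remaining positions, with the subscripts $1$ and $2$ interchanged. Let $F$ collect the bits extracted from $Q,U_1,U_2$, and let $G$ collect those extracted from $V_0,V_1,V_2$. Replacing the extracted strings by independent uniform ones, last first, shows that
\begin{equation}\label{unif}
F\text{ is nearly uniform, and }G\text{ is nearly uniform given }S^N.
\end{equation}

The bits of $(F,G)$ extracted from $A_0^N$, $A_1^N$ and $A_2^N$ have rates $g_0$, $g_1-(1-\theta)c$ and $g_2-\theta c$. From the first group, give rate $\theta R_0$ to Receiver 1 and rate $(1-\theta)R_0$ to Receiver 2. By \eqref{budget}, we can then select disjoint substrings of $(F,G)$ as follows:
\begin{itemize}
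\item $D_0$, of rate $g_0-R_0$, which is a function of $A_0^N$;
\item $D_j$ and $M_j$ for each active $j$, of rates $\rho_j$ and $R_j$, which are functions of $(A_0^N,A_j^N)$.
\end{itemize}

Next we define the help messages, using Lemma \ref{L2}(a). Label $A_0^N$ for the two side informations $Y_1^N$ and $Y_2^N$, and let $J_0$ be the first $|D_0|$ bits of the label. An active Receiver $j$ needs further bits of this label, at rate $[H(A_0|Y_j)-g_0+R_0]^+=\delta_j$. Let $J_j$ consist of those bits and a label of $A_j^N$ of rate $H(A_j|A_0,Y_j)$, for the side information $(A_0^N,Y_j^N)$. Then $J_j$ is a function of $(A_0^N,A_j^N)$ of rate $\rho_j$, and
\begin{equation}\label{dec}
(J_0,J_j,Y_j^N)\text{ determines }(A_0^N,A_j^N)\text{ with error probability }o(1).
\end{equation}
Since $R_j>0$, we can move $o(N)$ bits between $M_j$ and $D_j$ so that $|D_j|=|J_j|$.

In a \emph{real block}, the transmitter starts from a prescribed value $(f,g)$ of $(F,G)$. It draws $(Q^N,U_1^N,U_2^N)$ from the ideal conditional law given $F=f$, and generates the inputs through $P(x|q,u_1,u_2)$. From the feedback it learns $S^N$. It then draws $(V_0^N,V_1^N,V_2^N)$ from the ideal conditional law given $S^N$ and $G=g$. If a conditioning event has probability zero, it chooses arbitrarily.

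When the prescribed value is uniform, the real law is obtained from the ideal law
\[
P(f)\,P(s^N|f)\,P(g|s^N)\,P(v_0^N,v_1^N,v_2^N|s^N,g)
\]
by making the first and third factors uniform. By \eqref{unif}, the two laws are at distance $o(1)$.

\subsection{Encoding and Decoding in One Round}

A second subscript $b$ denotes the block, and bold letters collect all $n$ blocks. An \emph{ideal round} consists of $n$ independent ideal blocks, the public string $\Phi$ with components
\begin{equation}\label{chain}
\Phi_{i,b}=J_{i,b}\oplus D_{i,b+1}\qquad(i=0,1,2;\ 1\le b<n),
\end{equation}
and a \emph{tail}. In the tail, $(J_{0,n},J_{j,n})$ is sent to each active Receiver $j$ in turn, by an ordinary channel code with vanishing maximal error probability. By Shannon's coding theorem, $CN$ channel uses suffice, for an integer $C$ independent of $n$ and $N$.

An active Receiver $j$ decodes backwards. The tail and \eqref{dec} give it $(A_0^N,A_j^N)$ in block $n$, and hence $(D_{0,n},D_{j,n})$. Then \eqref{chain} gives $(J_{0,n-1},J_{j,n-1})$, and so on. It thus recovers $(\mathbf A_0,\mathbf A_j,\mathbf M_j)$ with error probability $o(1)$.

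In a \emph{real round}, $\Phi$ is uniform and is revealed to all parties in advance. The transmitter is given $(\mathbf M_1,\mathbf M_2)$, uniform and independent of $\Phi$. It runs $n$ real blocks and the tail. It sets $D_{i,b+1}=\Phi_{i,b}\oplus J_{i,b}$, and fills all unassigned bits of $(F,G)$ with private fair coins.

In each block the prescribed value of $(F,G)$ is uniform and independent of the earlier blocks, so the real blocks are independent. Also, \eqref{chain} holds in both kinds of round, and the tail is produced in the same way. Hence the real and ideal rounds are at distance $o(1)$.

\subsection{Key Generation}

Work in the ideal round, with Receiver 1 active. Put
\[
E=(\mathbf A_0,\mathbf A_2,\mathbf Y_2),\qquad
\Pi=(\Phi_{1,1},\dots,\Phi_{1,n-1},J_{1,n}).
\]
Let $O_2$ be Receiver 2's view of the round, namely $\Phi$ and all its channel outputs. The pair $(E,\Pi)$ determines $\Phi$, $\mathbf Y_2$ and the tail inputs. So $O_2$ is obtained from $(E,\Pi)$ and independent channel noise.

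Since $\Pi$ is a function of $(\mathbf A_0,\mathbf A_1)$,
\[
\imath(\mathbf A_1,\mathbf Y_1|E,\Pi)=\big[\imath(\mathbf A_1|E)-\imath(\Pi|E)\big]+\imath(\mathbf Y_1|\mathbf A_1,E).
\]
The bracket equals $\imath(\mathbf A_1|E,\Pi)$ and is therefore nonnegative. The string $\Pi$ has $nN\rho_1+o(N)$ bits, and counting its values gives $\Pr\{\imath(\Pi|E)>|\Pi|+\tau\}\le2^{-\tau}$. The other two densities on the right are i.i.d.\ sums. Take $\tau=N^{2/3}$. With probability tending to one,
\begin{align*}
\frac{\imath(\mathbf A_1,\mathbf Y_1|E,\Pi)}{nN}
&\ge[H(A_1|A_0,A_2,Y_2)-\rho_1]^++H(Y_1|A_0,A_1,A_2,Y_2)-o(1)\\
&\ge R_1-o(1).
\end{align*}
The last inequality is exactly \eqref{n1}, by the definition of $\rho_1$.

Lemma \ref{L1}(b) now gives a function $K_1$ of $(\mathbf A_1,\mathbf Y_1)$, with $nNR_1-o(N)$ bits, that is nearly uniform given $(E,\Pi)$. Delete $o(N)$ bits or append $o(N)$ zeros so that $|K_1|=|\mathbf M_1|$. Define $K_2$ and $O_1$ symmetrically. By data processing and continuity of entropy,
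\begin{equation}\label{key}
H(K_j|O_k)\ge|\mathbf M_j|-o(N).
\end{equation}
Receiver $j$ recovers $(\mathbf M_j,K_j)$ with error probability $o(1)$. The real round is at distance $o(1)$ from the ideal one, so this statement and \eqref{key} hold there too.

\subsection{Encryption and Equivocation Analysis}

Run real rounds $r=0,1,\dots,n$ with independent public strings. Let $W_j=(W_j^{(1)},\dots,W_j^{(n)})$, where each part has $|\mathbf M_j|$ bits. Round $0$ carries private fair coins, and round $r\ge1$ carries
\[
\mathbf M_j^{(r)}=W_j^{(r)}\oplus K_j^{(r-1)}\qquad(j=1,2).
\]
This pair is uniform and independent of the earlier rounds, so the rounds are i.i.d. Receiver $j$ recovers all its strings and keys, and hence $W_j$, with error probability $o(1)$.

Rounds $r,\dots,n$ determine $\mathbf M_j^{(r)}$ and $W_j^{(r+1)},\dots,W_j^{(n)}$. The chain rule, applied from the last part to the first, therefore gives
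\begin{align*}
H(W_j|O_k^{(0)},\dots,O_k^{(n)})
&\ge\sum_{r=1}^nH\big(W_j^{(r)}\,\big|\,O_k^{(0)},\dots,O_k^{(r-1)},\text{ rounds }r,\dots,n\big)\\
&=\sum_{r=1}^nH\big(K_j^{(r-1)}\,\big|\,O_k^{(r-1)}\big)\ \ge\ H(W_j)-o(N).
\end{align*}
The equality uses the independence of the rounds, and the last step is \eqref{key}.

The total length is $L=(n+1)(n+C)N$. The messages are independent of the public strings. So the nonnegative quantity $\sum_j\big(P_{e,j}+I(W_j;Y_k^L)/L\big)$, computed for fixed public strings, has average $o(1)$. Fix values of these strings for which it is $o(1)$. The resulting code needs no shared randomness. Its rates and equivocation rates tend to
\[
\frac{n^2}{(n+1)(n+C)}\,R_j\qquad(j=1,2)
\]
as $N\to\infty$. Choosing first $n$ and then $N$ large gives \eqref{def}, and Theorem \ref{T2} follows. \hfill$\blacksquare$

\section{A Dueck-type Example}\label{secV}

The channel of \cite[Section V-A]{DYM} has input $(X_0,X_1,X_2)\in\{0,1\}^3$ and outputs
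\[
Y_j=(X_0\oplus Z_0,\ X_j\oplus Z_j),
\]
where the binary noise triple $Z=(Z_0,Z_1,Z_2)$ is independent of the input. Shayevitz and Wigger \cite{SW} studied it without secrecy. The noise condition and the choice of $V_0$ below follow their treatment.

\begin{corollary}\label{C3}
If $H(Z_0,Z_1)\le1$ and $H(Z_0,Z_2)\le1$, then
\[
\mathcal C_s^f=\{(R_1,R_2)\in[0,1]^2:\ R_1+R_2\le3-H(Z)\}.
\]
\end{corollary}

\begin{IEEEproof}
Given $Y_k$, the output $Y_j$ takes at most two values, so \eqref{conv} gives $R_j\le1$. The pair $(Y_1,Y_2)$ takes at most eight values. It has entropy $H(Z)$ given the messages, the private randomness and the past outputs. Hence $I(W_1,W_2;Y_1^L,Y_2^L)\le L(3-H(Z))$, and Fano's inequality gives the sum bound.

For achievability, let $(Q,U_1,U_2)=(X_0,X_1,X_2)$ be uniform, let $V_0=(Z_0,Z_1)$, and let $V_1,V_2$ be constant. Put $\mu=H(Z_0,Z_1)$ and $\nu=H(Z_2|Z_0,Z_1)$, so that $H(Z)=\mu+\nu\le2$. By \eqref{ab},
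\[
\alpha_1=\alpha_2=1-\mu,\qquad\beta_1=1,\qquad\beta_2=1-\nu.
\]
Take $R_0=1-\mu$. Then $c=\delta_1=\delta_2=0$, and the right side of \eqref{n1} is $1+0$ for $j=1$ and $(1-\nu)+\nu$ for $j=2$. Theorem \ref{T2} therefore gives the pair $(1,\min\{1,2-H(Z)\})$. The other corner follows by symmetry, and the whole region by time sharing.
\end{IEEEproof}

For example, let $Z_0$, $Z_0\oplus Z_1$ and $Z_0\oplus Z_2$ be independent Bernoulli$(0.05)$ variables. Then $H(Z)=3h(0.05)<1$, and $\mathcal C_s^f$ is the unit square. The hybrid region displayed for this case in \cite[Section V-A]{DYM} reaches $R_1=1+h(0.05)$, which is not achievable.

The qualitative conclusion of \cite{DYM}, that help messages can improve on keys alone, remains true. Let $Z_0=0$ and let $Z_1=Z_2$ be a fair bit. Corollary \ref{C3} gives sum rate $2$. On the other hand, each $Y_j$ consists of $X_0$ and a bit independent of $(Q,U_1,U_2,X)$. So for every choice of auxiliary variables, the sum rate in Corollary \ref{C1} is at most
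\[
I(Q,U_1;X_0)+I(U_2;X_0|Q)-I(U_1;U_2|Q)\le I(Q,U_1,U_2;X_0)\le1.
\]

\section{Conclusion}\label{secVI}

The hybrid inner bound of \cite{DYM} is false, because its proof counts descriptions of earlier blocks as fresh randomness. Charging the help messages against the key gives a valid hybrid bound with a short proof by random binning. This bound contains the secret key based bound and is strictly larger on some channels. It is tight for the Dueck-type channel when the noise at each receiver has entropy at most one bit.

\begin{thebibliography}{99}

\bibitem{Wy} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.

\bibitem{LMSY} R. Liu, I. Mari\'c, P. Spasojevi\'c, and R. D. Yates, ``Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.

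\bibitem{AC} R. Ahlswede and N. Cai, ``Transmission, identification and common randomness capacities for wire-tap channels with secure feedback from the decoder,'' in \emph{General Theory of Information Transfer and Combinatorics}, LNCS 4123, Springer, 2006.

\bibitem{BPS} G. Bassi, P. Piantanida, and S. Shamai, ``The wiretap channel with generalized feedback: Secure communication and key generation,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019; arXiv:1507.07091.

\bibitem{CPFD} L. Czap, V. M. Prabhakaran, C. Fragouli, and S. Diggavi, ``Secret communication over broadcast erasure channels with state-feedback,'' arXiv:1408.1800.

\bibitem{SW} O. Shayevitz and M. Wigger, ``On the capacity of the discrete memoryless broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013; arXiv:1012.6012.

\bibitem{VP} R. Venkataramanan and S. S. Pradhan, ``An achievable rate region for the broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013; arXiv:1105.2311.

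\bibitem{DYM} B. Dai, L. Yu, and Z. Ma, ``Feedback coding schemes for the broadcast channel with mutual secrecy requirement,'' arXiv:1804.03426, 2018. Statements and numbering refer to this preprint.

\bibitem{RR} J. M. Renes and R. Renner, ``Noisy channel coding via privacy amplification and information reconciliation,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011; arXiv:1012.4814.

\bibitem{YAG} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014; arXiv:1203.0730.

\bibitem{MHSU} M. Mondelli, S. H. Hassani, I. Sason, and R. Urbanke, ``Achieving Marton's region for broadcast channels using polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.

\bibitem{SlW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.

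\bibitem{Co} T. M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.

\bibitem{BBCM} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.

\bibitem{DL} B. Dai and Y. Luo, ``An improved feedback coding scheme for the wire-tap channel,'' arXiv:1712.04981, 2017. Statements and numbering refer to this preprint.

\end{thebibliography}

\end{document}
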